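# Online Adaptive Controller Selection with an Untrusted Model: Optimal Regret via Reversible Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to tune a controller along one trajectory of a nonlinear time-varying system when the model that supplies the Jacobians may be wrong. Under contractive perturbation and convex surrogate costs, the GAPS algorithm of Lin et al. has $O(\sqrt T)$ regret with exact Jacobians, but a persistent model error can make its regret linear. We propose Verified Adaptive Policy Selection (VAPS), which checks the model against observed costs using slow, time-symmetric probes. Without knowing the total Jacobian error $\mathcal E$, VAPS has regret $\min\{O(\sqrt T+\mathcal E),\tilde O(T^{2/3})\}$ with high probability. With exact Jacobians it keeps the adaptive regret rate of GAPS, with no extra logarithmic or dimension factor. We also prove that this curve is optimal up to logarithms among algorithms that keep the $\sqrt T$ rate. The lower bound holds for a fully observed linear system with a known cost and one uncertain coefficient.

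## 1 INTRODUCTION

We consider a system $x_{t+1}=g_t(x_t,u_t)$ driven by a controller $u_t=\pi_t(x_t,\theta_t)$. The parameter $\theta_t\in\Theta\subset\mathbb R^d$ is tuned online and without resets. The aim is a total cost close to that of the best fixed parameter in hindsight.

Lin et al. [12] showed that when the closed loop is contractive and the surrogate costs are convex, this problem has the same $O(\sqrt T)$ regret as online convex optimization. Their algorithm, Gradient-based Adaptive Policy Selection (GAPS), needs the exact Jacobians along the trajectory, and they ask what can be done with approximate ones. In applications, Jacobians come from a simulator or a learned model of unknown accuracy. Existing analyses [12, 13] add the accumulated error to the regret, so they give no sublinear bound when the error persists.

The learner also sees its own costs, and a bandit method that ignores the model can achieve $\tilde O(T^{2/3})$ regret. A natural strategy is therefore to follow the model and occasionally test other parameters. The obstacle is that each test disturbs the state. If a test has constant cost, a budget of $\sqrt T$ pays for $\sqrt T$ tests. These resolve per-step cost differences only down to $T^{-1/4}$, which leaves regret $T^{3/4}$. This leads to our question:

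**How much protection against a wrong model can we have without losing anything when the model is right?**

**Contributions.** We answer this question up to logarithmic factors in $T$.

First, we propose VAPS (Algorithm 1), which achieves both rates at once (Theorem 3.1). Its regret is $O(\sqrt T+\mathcal E)$, where $\mathcal E$ is the unknown Jacobian error summed along the visited trajectory. Its regret is also $\tilde O(T^{2/3})$, even if an adaptive adversary supplies the Jacobians. To our knowledge, no earlier controller selection method has both guarantees.

Second, we show that a test can be made asymptotically free. Moving to a distant parameter and back over $O(b)$ steps, at a random time, has expected transient cost $O(1/b)$ apart from boundary effects (Lemma 3.4). This holds for nonlinear, adversarially time-varying dynamics. It fits about $T^{2/3}$ tests into a budget of $\sqrt T$.

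Third, we prove a matching lower bound (Theorem 4.1). Every algorithm with $O(\sqrt T)$ regret under exact Jacobians has worst-case regret $\tilde\Omega(\sqrt T+\min\{\mathcal E,T^{2/3}\})$. Without dynamics, cost feedback alone gives $\tilde O(\sqrt T)$ regret [4]. Thus the parity between control and online learning found in [12] fails once the model is untrusted.

**Related Work.** The closest work is [12] and its sequel [13]. The sequel couples a memoryless form of GAPS with an estimator of a parametric residual. Its local regret bounds allow nonconvex surrogates, but depend on the estimator's accuracy. Recent $\sqrt T$ bounds for general controller classes assume known dynamics [15, 20]. Minasyan et al. [14] study unknown linear time-varying systems. Inaccurate models have been combined with real rollouts in episodic policy search [1, 21]. Li et al. [11] study untrusted disturbance predictions with trusted dynamics.

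In the bandit setting, $\tilde O(T^{2/3})$ regret follows from batching [2] a bandit convex optimization algorithm [3, 4, 9]. Cassel and Koren [6] obtain this rate for known linear systems and smooth convex costs, using smoothness to make exploration a second-order cost. Suggala et al. [18] give a $\tilde\Omega(T^{2/3})$ bound for smooth losses with memory that adapt to the learner. Our lower bound uses an oblivious system and concerns the trade-off between two guarantees.

We borrow several ideas. The noise in our lower bound is the multi-scale random walk of Dekel et al. [7]. Trusting a hypothesis until a test rejects it appears in [5, 16], and favoring a default expert appears in [8]. Expanding the cost of a slow protocol in its speed is familiar from finite-time thermodynamics [17]. Our sensitivity recursion is that of [13, 19].

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\Pi$ for Euclidean projection. The letter $C$ denotes constants that depend only on the parameters $(C_0,\rho,L)$ below and may change from line to line. The notation $\tilde O$ hides logarithms and polynomial factors in $d$. Our regrets are cumulative; dividing by $T$ gives the time-averaged quantities of [12].

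## 2 PRELIMINARIES

The initial state, the dynamics $g_t$, the costs $f_t$ and the policies $\pi_t$ (including any exogenous context) are fixed before play. Define the closed-loop maps
$$\bar g_t(x,\theta)=g_t(x,\pi_t(x,\theta)),\qquad \bar f_t(x,\theta)=f_t(x,\pi_t(x,\theta)).$$

### 2.1 Feedback Model and Performance Metrics

At time $t=0,\dots,T-1$, the learner sees $x_t$, picks $\theta_t$, and observes its cost $c_t=\bar f_t(x_t,\theta_t)$. The true Jacobians at $(x_t,\theta_t)$ are
$$A_t=\partial_x\bar g_t,\qquad B_t=\partial_\theta\bar g_t,\qquad P_t=\partial_x\bar f_t,\qquad Q_t=\partial_\theta\bar f_t.$$
The learner receives only a *report* $(\hat A_t,\hat B_t,\hat P_t,\hat Q_t)$. The report may depend on the whole past, including the learner's random draws so far. Let $\varepsilon_t$ be the sum of the norms of its four errors, and let $\mathcal E=\sum_t\varepsilon_t$. The learner observes neither quantity.

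**Definition 2.1 (Surrogate Costs and Regret).** View $c_t$ as a function of $(\theta_0,\dots,\theta_t)$. The surrogate cost is $F_t(\theta)=c_t(\theta,\dots,\theta)$. For an interval $I$, fix a minimizer $\theta_I$ of $\sum_{t\in I}F_t$ and set
$$\mathrm{Reg}(I)=\sum_{t\in I}\big(c_t-F_t(\theta_I)\big).$$
The policy regret is $R(T)=\mathrm{Reg}(\{0,\dots,T-1\})$. The adaptive regret is $R^A(T)=\max_I\mathrm{Reg}(I)$.

If $I$ is split into subintervals, then $\mathrm{Reg}(I)$ is at most the sum of their regrets.

### 2.2 Contractive Perturbation

Let $\mathcal X$ be an open set containing every state reachable under any parameter sequence.

**Definition 2.2 (Strong Contractive Perturbation [12]).** The property holds with $C_0\ge1$ and $\rho\in(0,1)$ if any two trajectories that start at time $s$ from $x_s,x_s'\in\mathcal X$ and use the same parameter sequence satisfy
$$\|x_t-x_t'\|\le C_0\rho^{t-s}\|x_s-x_s'\|\qquad\text{for all }t\ge s.$$

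This is a condition on the true system. The reports may describe an unstable one.

### 2.3 Motivating Examples

**Example 2.1 (A Wrong Input Gain).** Let $\Theta=[0,1]$, $u_t=\theta_t$, $x_t=(p_t,q_t)$ and $x_0=0$, with
$$p_{t+1}=u_t,\qquad q_{t+1}=a\,u_t+Z_{t+1},\qquad f(x,u)=\tfrac15\big((u-p)^2+q+2\big).\tag{1}$$
Here $|a|\le1$, and the disturbances satisfy $|Z_t|\le1$. If $a=-1$ but the model uses $a=1$, then GAPS computes the gradient $1/5$ at every $t\ge1$. It moves to $\theta=0$ and has linear regret.

**Example 2.2 (MPC Designed on a Nominal Model).** The MPC with confidence coefficients $\theta$ in [12] is a linear state feedback plus a term linear in $\theta$. Suppose it is designed on a nominal model, and its gains still exponentially stabilize the true linear plant. Then the closed loop is contractive, and convex stage costs give convex surrogates. The nominal Jacobians can nevertheless have $\mathcal E=\Omega(T)$.

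## 3 CONTROLLER LEARNING WITH AN UNTRUSTED MODEL

We present the algorithm in Section 3.1, state its guarantee in Section 3.2, and derive the guarantee from five lemmas in Section 3.3.

### 3.1 Verified Adaptive Policy Selection (VAPS)

VAPS uses a bandit algorithm for memoryless problems as a subroutine.

**Definition 3.1 (Bandit Subroutine).** An algorithm has *constant* $\kappa\ge\ln T$ if the following holds for every horizon $N\le T$ and all fixed convex $\ell_1,\dots,\ell_N:\Theta\to[0,1]$. Observing only the values $\ell_n(y_n)$ at its proposals $y_n\in\Theta$, it has regret at most $\sqrt{\kappa N}$ with probability at least $1-T^{-4}$.

For convex bodies, Fokkema et al. [9] give a polynomial-time algorithm with regret $d^{3.5}\sqrt N\operatorname{polylog}(N,d,1/\delta)$ with probability $1-\delta$. So we may take $\kappa=d^7\operatorname{polylog}(dT)$. Set
$$\eta=T^{-1/2},\qquad b=\lceil T^{1/6}\kappa^{-1/3}\rceil,\qquad D=8\lceil(\kappa T)^{1/3}\rceil,\qquad N=\lfloor T/D\rfloor,\qquad \bar R=(\kappa T)^{2/3}.$$
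*Epoch* $n$ consists of the $D$ steps starting at $t_n=nD$. Let $\varphi$ be the even, $D$-periodic function on $\mathbb Z$ with
$$\varphi(i)=\min\{1,\max\{0,\,2-|i|/b\}\}\qquad\text{for }|i|\le D/2.$$
Its mean is $\bar\varphi=3b/D\le3/8$. VAPS has three ingredients.

1. **Reversible probes.** Once per epoch, the parameter travels from a *hub* $m_t$ to the bandit proposal $y_n$ and back, following a random cyclic shift of $\varphi$.
2. **A hub that can follow the proposals.** The proposals may outperform every fixed parameter, so losing to them does not by itself refute the model. We therefore let the gradients also tune a weight $w_t$ on $y_n$. A small penalty on $w_t$ pays for the resulting movement.
3. **A two-sided test.** If VAPS still falls far behind the proposals, it raises an alarm and abandons the model. If it gets far ahead, it spends the lead on restarting the subroutine.

**Algorithm 1: Verified Adaptive Policy Selection (VAPS)**

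**Require:** a bandit subroutine, constants $W,K_1,K_2$, and a burn-in length $H$.

1. Pick $z_0\in\Theta$. Set $w_0=0$, $Y_0=0$ and $S=0$. Start a copy of the subroutine with horizon $N$.
2. **For** each epoch $n=0,\dots,N-1$:
   1. Get the proposal $y_n$. Draw $s_n$ uniformly from the epoch, and let $\varphi_t=\varphi(t-s_n)$.
   2. **For** each $t$ in the epoch:
      - Let $m_t=(1-w_t)z_t+w_ty_n$. Play $\theta_t=(1-\varphi_t)m_t+\varphi_ty_n$, or $\theta_t=y_n$ if the alarm is on.
      - Let $G_t$ be the projection of $(\hat P_tY_t+\hat Q_t)^\top$ onto the ball of radius $W$. Set $Y_{t+1}=\hat A_tY_t+\hat B_t$.
      - If $\varphi_t>0$, leave $(z,w)$ unchanged. Otherwise set
        $$z_{t+1}=\Pi_\Theta(z_t-\eta G_t),\qquad w_{t+1}=\Pi_{[0,1]}\big(w_t-\eta(\langle G_t,y_n-z_t\rangle+K_1/D)\big).$$
   3. Let $\hat c_n=c_{s_n}\mathbf 1\{s_n\ge t_n+H\}$. Draw $\xi_n$ uniformly from $[0,1)$ and send $(\hat c_n+\xi_n)/2$ to the subroutine.
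   4. Let $X_n=\sum_{t\in\text{epoch }n}c_t-D\hat c_n$. If the alarm is off, add $X_n$ to $S$, and then:
      - if $S>K_2\bar R$, turn the alarm on permanently;
      - if $S<-K_2\bar R$, set $S=0$ and start a fresh copy of the subroutine.

In the fewer than $D$ remaining steps, VAPS keeps its last parameter.

### 3.2 Assumptions and Main Result for VAPS

**Assumption 3.1.** The set $\Theta$ is a convex body of diameter at most $1$. On $\mathcal X\times\Theta$, the four closed-loop Jacobians exist, have norm at most $L$, and are $L$-Lipschitz. Every stage cost that can be incurred lies in $[0,1]$.

**Assumption 3.2.** Every surrogate cost $F_t$ is convex.

Up to scaling, these are the assumptions under which [12] analyzes GAPS, together with a bound on cost values. We do not assume that $c_t$ is jointly convex in $(\theta_0,\dots,\theta_t)$.

**Theorem 3.1.** *Suppose strong contractive perturbation and Assumptions 3.1 and 3.2 hold. There are constants $K,K_1,K_2,W,C$, depending only on $(C_0,\rho,L)$, and a choice $H\le C\ln T$ with the following property. If $T\ge K\kappa^2\ln^6T$, then however the reports are generated, with probability at least $1-1/T$ VAPS satisfies both:*

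*(a) $R(T)\le C(\kappa T)^{2/3}$.*

*(b) If $\mathcal E\le(\kappa T)^{2/3}$, then the alarm is never raised and $R^A(T)\le C(\sqrt T+\mathcal E)$.*

*In particular,*
$$R(T)\le C\min\big\{\sqrt T+\mathcal E,\ (\kappa T)^{2/3}\big\}.$$

The regret bound in (b) contains neither $d$ nor a logarithm. The error $\mathcal E$ is the realized one, so the theorem covers models learned from the same trajectory. An alarm certifies, with high probability, that $\mathcal E>\bar R$. For horizons below the stated threshold, (a) would be within a factor $O(\ln^2T)$ of the trivial bound $T$.

### 3.3 Proof Outline for VAPS

We choose $K$ last, large enough that $H\le b$ and $K_1\le D$. The parameter choices give $\eta\le1/b$, $\eta D\le C$, and
$$\frac Nb,\ \ \eta DN,\ \ \eta b^2N,\ \ \bar\varphi N,\ \ b\sqrt{\kappa N},\ \ \bar\varphi\bar R,\ \ D\ \le\ C\sqrt T;\qquad NH,\ \ D\sqrt{\kappa N}\ \le\ C\bar R.\tag{2}$$
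Incomplete epochs cost at most $D$ each, so we ignore them.

A *stretch* is a union of consecutive epochs. It is *trusted* if each of its epochs begins with the alarm off. A *run* is a maximal stretch served by one copy of the subroutine. We write $y(t)=y_n$ for $t$ in epoch $n$, and $n\in I$ when epoch $n$ lies in $I$. Let $\mathcal F_n$ contain the random seeds of the subroutine and everything that happens before $s_n$ is drawn.

Let $r=\sqrt\rho$, and measure the recent movement of the parameter by
$$M_t=\sum_{s=1}^tr^{t-s}\|\theta_s-\theta_{s-1}\|.$$
Let $G_t^*=\sum_{s\le t}\nabla_{\theta_s}c_t$, evaluated along the actual trajectory. The first lemma collects perturbation bounds. Inequality (3) is essentially in [12], while (4) is the second-order refinement we need.

**Lemma 3.2 (Expansion of the Multi-Step Costs).** *There is a constant $W$ bounding $\|G_t^*\|$ and $\|\nabla F_t\|$, and $\nabla F_t$ is $C$-Lipschitz. There are maps $a_{t,j}:\Theta\to\mathbb R^d$, with norm and Lipschitz constant at most $Cr^j$, such that every parameter sequence satisfies*
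$$|c_t-F_t(\theta_t)|+\|G_t^*-\nabla F_t(\theta_t)\|\le CM_t,\tag{3}$$
$$\Big|c_t-F_t(\theta_t)-\sum_{j=1}^t\langle a_{t,j}(\theta_t),\theta_{t-j}-\theta_t\rangle\Big|\le CM_t^2.\tag{4}$$

Products of wrong Jacobians can grow exponentially. Their total effect on the clipped gradient is still linear in the error.

**Lemma 3.3 (Gradient Error).** *On every trajectory, $\sum_t\|G_t-G_t^*\|\le C\mathcal E$.*

By (3) alone, a probe could have constant cost however slowly it moves. The key step is that the linear term in (4) nearly cancels in expectation. Let $\Delta_0=0$, $\Delta_n=\|\theta_{t_n}-\theta_{t_n-1}\|$, and
$$\gamma_n=\Delta_n+1/b+\eta D.$$

**Lemma 3.4 (Reversible Probes).** *In a trusted epoch $n$, with sums taken over that epoch,*
$$\sum_{t:\,\varphi_t=0}M_t\le C\gamma_n,\qquad \sum_t\big(c_t-F_t(\theta_t)\big)\le U_n+C\gamma_n,$$
*where $\mathbb E[U_n\mid\mathcal F_n]=0$ and $|U_n|\le C$.*

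The next lemma shows that the hub competes with both the proposals and the best fixed parameter.

**Lemma 3.5 (Regret of the Hub).** *For a suitable $K_1$, with probability at least $1-1/(2T)$, every trusted stretch $I$ satisfies*
$$\sum_{t\in I}\big(c_t-F_t(y(t))\big)\le K_1N+C(\sqrt T+\mathcal E),\tag{5}$$
$$\mathrm{Reg}(I)\le\bar\varphi\sum_{t\in I}\big(F_t(y(t))-F_t(\theta_I)\big)+C(\sqrt T+\mathcal E).\tag{6}$$

**Lemma 3.6 (Accuracy of the Probes).** *For a suitable $H\le C\ln T$, with probability at least $1-1/(2T)$,*
$$\Big|D\sum_{n\in I}\hat c_n-\sum_{t\in I}F_t(y(t))\Big|\le C\bar R\quad\text{for every stretch }I,\tag{7}$$
$$D\sum_{n\in I}\hat c_n\le\sum_{t\in I}F_t(\theta_I)+C\bar R\quad\text{for every initial stretch }I\text{ of a run}.\tag{8}$$

The lemmas are proved in Appendices A–E. None of their constants depends on $K_2$.

**Proof of Theorem 3.1.** Work on the events of Lemmas 3.5 and 3.6. By (8), every run $I$ satisfies
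$$\mathrm{Reg}(I)\le\sum_{n\in I}X_n+C\bar R.$$
A run that ends in a restart has $\sum X_n<-K_2\bar R$. For large enough $K_2$, its regret is therefore nonpositive.

*Part (a).* It remains to bound the last run. Its trusted epochs contribute at most $K_2\bar R+D$ to $\sum X_n$. After the alarm, $\theta_t=y_n$ and $M_t\le Cr^{t-t_n}$ throughout epoch $n$. By (3) and (7), these later epochs contribute at most $CN+C\bar R$. Hence $R(T)\le C\bar R$.

*Part (b).* Let $\mathcal E\le\bar R$. Up to and including a first alarm, $S$ is a sum of $X_n$ over a trusted stretch. By (5) and (7), $S\le C\bar R$. For large enough $K_2$, no alarm occurs.

Let $I$ be a stretch inside one run. We have $S\le K_2\bar R$ before $I$, and $S\ge-K_2\bar R-D$ at its end, before any reset. Thus $\sum_{n\in I}X_n\ge-C\bar R$, and (7) gives
$$\sum_{t\in I}F_t(y(t))\le\sum_{t\in I}c_t+C\bar R.$$
Substituting into (6) yields
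$$\mathrm{Reg}(I)\le\bar\varphi\,\mathrm{Reg}(I)+C\bar\varphi\bar R+C(\sqrt T+\mathcal E).$$
Since $\bar\varphi\le3/8$, (2) gives $\mathrm{Reg}(I)\le C(\sqrt T+\mathcal E)$.

Any interval splits into at most two incomplete epochs, at most two stretches inside a run, and some runs that end in a restart. The last have nonpositive regret, so (b) follows. ∎

## 4 LIMITS OF CONTROLLER LEARNING WITH AN UNTRUSTED MODEL

We now show that Theorem 3.1 cannot be improved. We use the system (1), which satisfies our assumptions with $C_0=1$, $L=2$ and any $\rho$. The reports are always the Jacobians for $a=\epsilon$. If the true gain is $\epsilon$, they are exact. If it is $-\epsilon$, then $\mathcal E=2\epsilon T$.

**Theorem 4.1.** *Let $T\ge2$, $\Lambda=\lceil\log_2T\rceil$, $R_0\ge1$, and*
$$200R_0\le E\le\frac{T}{42\Lambda^2R_0^{2/3}},\qquad\epsilon=\frac E{2T}.$$
*Suppose a randomized algorithm has $\mathbb E[R(T)]\le R_0$ on (1) with $a=\epsilon$, for all disturbance sequences in $[-1,1]$. Then for $a=-\epsilon$, where $\mathcal E=E$, some fixed disturbance sequence in $[-1,1]$ gives*
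$$\mathbb E[R(T)]\ge E/150.$$

The proof is in Appendix F. The disturbance drifts on every time scale, so detecting the sign of $a$ takes about $\epsilon^{-2}$ excursions. When the model is right, an excursion of length $b$ costs about $\epsilon b+1/b\ge2\sqrt\epsilon$. Detection therefore costs $\epsilon^{-3/2}$, which exceeds $\sqrt T$ when $\epsilon\ll T^{-1/3}$.

**Corollary 4.1.1.** *For fixed $d$, consider algorithms with expected regret $O(\sqrt T)$ under exact Jacobians. Their best worst-case expected regret over instances with $\mathcal E\le E$ is*
$$\tilde\Theta\big(\sqrt T+\min\{E,T^{2/3}\}\big).$$
*VAPS attains this for all $E$ simultaneously.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take $R_0$ of order $\sqrt T$. If $E\ge200R_0$, apply Theorem 4.1 with the largest admissible error not exceeding $E$, adding unused parameters if $d>1$. Otherwise use the classical $\Omega(\sqrt T)$ bound for online linear optimization [10]. ∎

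**Remark 4.1 (Switching Is Not Enough).** If the algorithm only plays $\theta_t\in\{0,1\}$, the factor $\epsilon^{-1/2}$ in (14) can be dropped. The same proof then gives regret $\tilde\Omega(T^{3/4})$ when $R_0=O(\sqrt T)$. Intermediate parameters are thus necessary for the rate $T^{2/3}$.

## 5 CONCLUSION AND FUTURE DIRECTIONS

We determined how the regret of controller selection depends on an unknown model error, among algorithms that are optimal for an exact model. It grows linearly in the error until it reaches $T^{2/3}$, and need not grow further.

Several questions remain. We have not shown that the trade-off $T/R_0^{2/3}$ in Theorem 4.1 is attained when $R_0\gg\sqrt T$. The dimension dependence in Theorem 3.1(a) is inherited from the subroutine; a high-probability bound at the $d^{3/2}\sqrt N$ rate of [3] would make it $d^2$. Finally, our proof uses convex surrogates and strong contractive perturbation. It would be useful to relax both.

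## A PROOF OF LEMMA 3.2

Let $\Phi_{t,s}=A_{t-1}\cdots A_s$ along any trajectory. Differentiating the inequality in Definition 2.2 gives $\|\Phi_{t,s}\|\le C_0\rho^{t-s}$. Write $\partial_s$ for the derivative in $\theta_s$. By the chain rule,
$$\partial_sx_t=\Phi_{t,s+1}B_s,\qquad\partial_sc_t=P_t\Phi_{t,s+1}B_s\quad(s<t),\qquad\partial_tc_t=Q_t.$$
All three have norm at most $C\rho^{t-s}$. Summing over $s$ gives the constant $W$.

Take two parameter sequences with difference $\delta$, and put $|\delta|_t=\sum_{s\le t}r^{t-s}\|\delta_s\|$. Integrating along the segment between them shows that their states at time $k$ differ by at most $C|\delta|_k$. For $k\le t$, their Jacobians at time $k$ therefore differ by at most $C|\delta|_k\le Cr^{-(t-k)}|\delta|_t$.

Replace the factors of $\partial_sc_t$ one at a time. In each resulting term, the factors on either side of the replaced one belong to a single trajectory. Hence
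$$\|\partial_sc_t(\theta_{0:t})-\partial_sc_t(\theta'_{0:t})\|\le C\rho^{t-s}\sum_{k=s}^tr^{-(t-k)}|\delta|_t\le Cr^{t-s}|\delta|_t.\tag{9}$$

Define $a_{t,j}(\theta)=\nabla_{\theta_{t-j}}c_t(\theta,\dots,\theta)$, so that $\nabla F_t=\sum_{j=0}^ta_{t,j}$. Applying (9) to constant sequences gives the Lipschitz claims.

Now compare the actual sequence with the constant sequence at $\theta_t$. Here $\delta_s=\theta_s-\theta_t$ and $|\delta|_t\le M_t/(1-r)$. The bound on $\partial_sc_t$ gives the first part of (3), and summing (9) over $s$ gives the second. By (9), the first-order Taylor remainder is at most
$$\sum_sCr^{t-s}|\delta|_t\|\delta_s\|=C|\delta|_t^2,$$
which proves (4). ∎

## B PROOF OF LEMMA 3.3

Let $Y_0^*=0$ and $Y_{t+1}^*=A_tY_t^*+B_t$. Then $\|Y_t^*\|\le C$ and $G_t^*=(P_tY_t^*+Q_t)^\top$. We have
$$Y_{t+1}-Y_{t+1}^*=A_t(Y_t-Y_t^*)+(\hat A_t-A_t)Y_t+(\hat B_t-B_t).$$
Unrolling with the true matrices $A_t$ gives
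$$\|Y_t-Y_t^*\|\le v_t:=\sum_{s<t}C_0\rho^{t-1-s}\varepsilon_s(1+\|Y_s\|).$$
Since $\|Y_t\|\le C+v_t$, we get $v_{t+1}\le\rho v_t+C\varepsilon_t(1+v_t)$. The inequality $\ln x\le x-1$ then gives
$$\ln\frac{1+v_{t+1}}{1+v_t}\le C\varepsilon_t-(1-\rho)\frac{v_t}{1+v_t}.$$
The left side has a nonnegative sum because $v_0=0$. Hence $\sum_t\min\{1,v_t\}\le C\mathcal E$.

Projection onto the ball of radius $W$ is nonexpansive and fixes $G_t^*$. Therefore
$$\|G_t-G_t^*\|\le\min\{2W,\ Lv_t+\varepsilon_t(C+v_t)\}\le C\big(\min\{1,v_t\}+\varepsilon_t\big).$$
Summing over $t$ proves the lemma. ∎

## C PROOF OF LEMMA 3.4

**Movement.** Within a trusted epoch, $\|m_t-m_{t-1}\|\le C\eta$. Hence
$$\|\theta_t-\theta_{t-1}\|\le|\varphi_t-\varphi_{t-1}|+C\eta\le C/b.$$
Applied to the preceding epoch, if there is one, this gives $M_{t_n-1}\le C/b+Cr^{D-1}\le C/b$. So for $t$ in epoch $n$,
$$M_t\le C(\Delta_n+1/b)r^{t-t_n}+C\eta+V_t,\qquad V_t:=\sum_{s=t_n+1}^tr^{t-s}|\varphi_s-\varphi_{s-1}|.$$
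We have $V_t\le C/b$. Also $\sum_tV_t\le C$, because $\varphi$ has total variation $2$ per period. Thus $\sum_tM_t^2\le C\gamma_n$.

The times with $\varphi_t=0$ form at most two intervals. On each, $V_t$ decays geometrically from a value at most $C/b$. This proves the first claim.

**Freezing the hub.** By (4), it remains to bound
$$\Sigma=\sum_t\sum_{j=1}^t\langle a_{t,j}(\theta_t),\theta_{t-j}-\theta_t\rangle.$$
Let $m=m_{t_n}$, and define $\vartheta_t=m+\varphi(t-s_n)(y_n-m)$ for all integers $t$. Let $\Sigma'$ be the same sum with $\vartheta$ in place of $\theta$. Summing $t$ over the epoch,
$$\sum_t|\varphi(t-j-s_n)-\varphi(t-s_n)|\le2j.\tag{10}$$
Hence $|\Sigma'|\le C$. We compare $\Sigma$ and $\Sigma'$ in two cases.

*Terms with $j>t-t_n$.* Here $\|\vartheta_{t-j}-\vartheta_t\|\le j/b$ and $\|\theta_{t-j}-\theta_t\|\le\Delta_n+Cj/b$. The second bound holds for $j\le D$ because only one epoch boundary is crossed, and for $j>D$ because $\Theta$ has diameter at most $1$. Each $j$ occurs for at most $j$ values of $t$. So these terms total at most $C(\Delta_n+1/b)$ in absolute value, in either sum.

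*Terms with $j\le t-t_n$.* Within the epoch, $\theta_t-\vartheta_t=(1-\varphi_t)(m_t-m)$. Hence $\|\theta_t-\vartheta_t\|\le C\eta D$, and
$$\|(\theta_{t-j}-\theta_t)-(\vartheta_{t-j}-\vartheta_t)\|\le C\eta j+C\eta D\,|\varphi_{t-j}-\varphi_t|.$$
By (10) and the bounds on $a_{t,j}$, these terms differ in total by at most $C\eta D\sum_jjr^j\le C\eta D$.

Together, $|\Sigma-\Sigma'|\le C\gamma_n$.

**Time reversal.** Condition on $\mathcal F_n$, which fixes $m$ and $y_n$. For fixed $t$, the index $i=t-s_n$ is uniform modulo $D$. The $(t,j)$ term of $\Sigma'$ equals $\psi(i)(\varphi(i-j)-\varphi(i))$, where
$$\psi(i)=\big\langle a_{t,j}\big(m+\varphi(i)(y_n-m)\big),\,y_n-m\big\rangle.$$
Both $\psi$ and $\varphi$ are even, and $|\psi|\le Cr^j$. Averaging over $i$ and $-i$, the expectation of the term is
$$\frac1{2D}\sum_{i\bmod D}\psi(i)\big(\varphi(i+j)+\varphi(i-j)-2\varphi(i)\big).$$

The last factor equals $\sum_{|l|<j}(j-|l|)\varphi''(i+l)$, where $\varphi''$ is the discrete second difference. Over one period, $\sum_i|\varphi''(i)|=4/b$. The expectation therefore has absolute value at most $Cr^jj^2/(bD)$.

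Summing over $t$ and $j$ gives $|\mathbb E[\Sigma'\mid\mathcal F_n]|\le C/b$. The second claim follows with $U_n=\Sigma'-\mathbb E[\Sigma'\mid\mathcal F_n]$. ∎

## D PROOF OF LEMMA 3.5

Until we choose $K_1$ below, the constants use only $K_1\le D$. Fix a stretch $I$. For $t$ in epoch $n$, define
$$h_t(z,w)=F_t\big((1-w)z+wy_n\big)+K_1w/D,\qquad h_t=h_t(z_t,w_t),\qquad\chi_t=\mathbf 1\{\varphi_t=0\}.$$
We treat two benchmarks together:
$$\beta_t=F_t(\theta_I)\qquad\text{and}\qquad\beta_t=F_t(y_n)+K_1/D.$$
Both are $\mathcal F_n$-measurable. The pathwise bounds below hold whenever $I$ is trusted. All martingale differences are set to zero in epochs that are not trusted.

**Steps with an update.** Let $e_n=\sum_t\chi_t\|G_t-\nabla F_t(m_t)\|$, summed over epoch $n$. Since $\theta_t=m_t$ when $\chi_t=1$, (3) and Lemmas 3.3 and 3.4 give
$$\sum_{n\in I}e_n\le C\mathcal E+C\sum_{n\in I}\gamma_n.$$

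Write $\nabla=\nabla F_t(m_t)$. By convexity, $h_t-\beta_t$ is at most
$$\langle\nabla,z_t-\theta_I\rangle+w_t\big(\langle\nabla,y_n-z_t\rangle+K_1/D\big)$$
for the first benchmark, and at most
$$(w_t-1)\big(\langle\nabla,y_n-z_t\rangle+K_1/D\big)$$
for the second. With $G_t$ in place of $\nabla$, these are the linear regrets of the projected gradient updates of $z$ and $w$. On any interval, each such regret is at most $1/(2\eta)+C\eta T$ [10]. Hence
$$\sum_{t\in I}\chi_t(h_t-\beta_t)\le C\sqrt T+C\sum_{n\in I}e_n.\tag{11}$$

**Steps without an update.** Let $\mu=(D-3b)/(D-4b+1)\in[1,2]$ and $\omega_t=1-\varphi_t-\mu\chi_t$. Then $\mathbb E[\omega_t\mid\mathcal F_n]=0$, and $\sum_t|\omega_t|\le2b$ in each epoch.

The hub depends on $s_n$, so we compare it with a hub that does not. Starting from $(z_{t_n},w_{t_n})$, let $(\tilde z_t,\tilde w_t)$ follow the updates of Algorithm 1 at every step of the epoch, using the exact gradient $\nabla F_t((1-\tilde w_t)\tilde z_t+\tilde w_ty_n)$. This path is $\mathcal F_n$-measurable.

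By Lemma 3.2, its update map is $(1+C\eta)$-Lipschitz. An actual step differs from this map by at most $C\eta\|G_t-\nabla F_t(m_t)\|$ when $\chi_t=1$. It differs by at most $C\eta$ on each of the $4b-1$ other steps. Since $\eta D\le C$, the two paths stay within $C\eta(b+e_n)$ of each other.

Put $\tilde h_t=h_t(\tilde z_t,\tilde w_t)$. The function $h_t(\cdot,\cdot)$ is $C$-Lipschitz, so in epoch $n$,
$$\sum_t(1-\varphi_t)(h_t-\beta_t)\le\mu\sum_t\chi_t(h_t-\beta_t)+\sum_t\omega_t(\tilde h_t-\beta_t)+C\eta b(b+e_n).\tag{12}$$

**Concentration.** The following are martingale differences in $n$, each bounded by $Cb$:
$$U_n,\qquad\sum_t\omega_t(\tilde h_t-\beta_t),\qquad\sum_t(\varphi_t-\bar\varphi)\big(F_t(y_n)-F_t(\theta_I)\big),\qquad\varphi_{t_n}+\varphi_{t_{n+1}-1}-2\bar\varphi.$$
Apply Azuma's inequality, with a union bound over the at most $N^2$ stretches and both benchmarks. With probability at least $1-1/(2T)$, all the resulting sums are at most $Cb\sqrt{N\ln T}\le C\sqrt T$.

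We have $\Delta_n\le\varphi_{t_n}+\varphi_{t_n-1}+w_{t_n}+C\eta$ for $n\ge1$. On this event, (2) therefore gives
$$\sum_{n\in I}\gamma_n\le C\sqrt T+\sum_{n\in I}w_{t_n}.$$

**Combining the bounds.** Convexity gives
$$F_t(\theta_t)\le(1-\varphi_t)(h_t-K_1w_t/D)+\varphi_tF_t(y(t)).$$
Together with Lemma 3.4, (11), (12) and (2), this yields
$$\sum_{t\in I}\big[c_t-(1-\varphi_t)\beta_t-\varphi_tF_t(y(t))\big]\le C(\sqrt T+\mathcal E)+C_*\sum_{n\in I}w_{t_n}-\frac{K_1}D\sum_{t\in I}(1-\varphi_t)w_t,\tag{13}$$
where $C_*$ does not depend on $K_1$.

In each epoch, $w_t\ge w_{t_n}-C\eta D$ and $\sum_t(1-\varphi_t)\ge5D/8$. Choosing $K_1=2C_*$ makes the right side of (13) at most $C(\sqrt T+\mathcal E)$.

The second benchmark now gives (5). The first gives
$$\mathrm{Reg}(I)\le\sum_{t\in I}\varphi_t\big(F_t(y(t))-F_t(\theta_I)\big)+C(\sqrt T+\mathcal E),$$
and the third martingale bound turns this into (6). ∎

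## E PROOF OF LEMMA 3.6

Let $L_n(\theta)=F_{s_n}(\theta)\mathbf 1\{s_n\ge t_n+H\}$. This function is convex with values in $[0,1]$.

If $s_n\ge t_n+H$, then $\theta_t=y_n$ for $s_n-H\le t\le s_n$, because $H\le b$. So $M_{s_n}\le r^H/(1-r)$. By (3), some $H\le C\ln T$ ensures
$$|\hat c_n-L_n(y_n)|\le T^{-3}.$$

For any $\mathcal F_n$-measurable $\theta$, the conditional mean of $DL_n(\theta)$ is within $H$ of $\sum_tF_t(\theta)$, summed over the epoch. Apply Azuma's inequality on every stretch $I$, once with $\theta=y_n$ and once with $\theta=\theta_I$. With probability at least $1-T^{-2}$, in both cases,
$$\Big|\sum_{n\in I}\Big(DL_n(\theta)-\sum_{t\in\text{epoch }n}F_t(\theta)\Big)\Big|\le NH+CD\sqrt{N\ln T}\le C\bar R.$$
The first case proves (7).

For (8), let $\xi_n'$ be the fractional part of $\xi_n+\hat c_n-L_n(y_n)$. Given everything before $\xi_n$ is drawn, $\xi_n'$ is uniform on $[0,1)$. Hence the pairs $(s_n-t_n,\xi_n')$ are i.i.d. and independent of the subroutine's seeds. The convex functions
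$$\ell_n=(L_n+\xi_n')/2$$
thus form an oblivious sequence with values in $[0,1]$. Except with probability $NT^{-3}$, the feedback sent in every epoch is exactly $\ell_n(y_n)$.

Assign an independent seed to each possible starting epoch. For each stretch $I$, apply Definition 3.1 to a copy started at the beginning of $I$ and fed $(\ell_n)_{n\in I}$, followed by zero losses. All these guarantees hold except with probability $N^2T^{-4}$. If $I$ is an initial stretch of a run, the actual copy coincides with this one on $I$. Therefore
$$\sum_{n\in I}\big(L_n(y_n)-L_n(\theta_I)\big)\le2\sqrt{\kappa N}.$$

Multiplying by $D$, and using (2) and the case $\theta=\theta_I$ above, proves (8). The failure probabilities sum to less than $1/(2T)$. ∎

## F PROOF OF THEOREM 4.1

Let $n=T-1$, $v_0=0$, and $v_i=\theta_{i-1}$ for $1\le i\le n$. The learner observes $q_i=av_i+Z_i$. Its other observations are functions of its actions and the $q_i$, and these functions are the same for both signs of $a$. Define
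$$\mathcal Q=\sum_{i=1}^n\big[(v_i-v_{i-1})^2+\epsilon v_i\big]\le2T.$$
Comparing with $\theta=0$ and $\theta=1$ respectively gives
$$5R(T)\ge\mathcal Q\quad\text{if }a=\epsilon,\qquad5R(T)\ge\epsilon\sum_{i=1}^n(1-v_i)-1\quad\text{if }a=-\epsilon.$$

**The disturbances.** Following [7], let $i^-$ be $i$ minus the largest power of two dividing $i$. Set $Z_0=0$ and $Z_i=Z_{i^-}+\zeta_i$. The $\zeta_i$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma^2=1/(8\Lambda^2)$.

Each $Z_i$ is a sum of at most $\Lambda$ increments. So the event $\mathcal B=\{\max_i|Z_i|\le1\}$ fails with probability at most $2Te^{-4\Lambda}\le2T^{-4}$. Extend the algorithm arbitrarily to observations that arise only outside $\mathcal B$.

Let $\mathbb P_\pm$ denote probabilities under $a=\pm\epsilon$. Conditioning on $Z$ and using the hypothesis gives
$$\mathbb E_+[\mathcal Q]\le5R_0+4T^{-3}\le6R_0.$$

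**Information is bounded by regret.** Since $v_i\in[0,1]$, the AM–GM inequality gives
$$|v_i^2-v_{i-1}^2|\le\epsilon^{-1/2}(v_i-v_{i-1})^2+\tfrac12\epsilon^{1/2}(v_i+v_{i-1}).$$
Summing over $i$,
$$\sum_{i=1}^n|v_i^2-v_{i-1}^2|\le\epsilon^{-1/2}\mathcal Q.\tag{14}$$

For nonnegative numbers, $(v-v')^2\le|v^2-v'^2|$. The intervals $(i^-,i]$ of a given length are disjoint, and there are at most $\Lambda$ lengths. Therefore
$$\sum_i(v_i-v_{i^-})^2\le\sum_i\sum_{i^-<k\le i}|v_k^2-v_{k-1}^2|\le\Lambda\epsilon^{-1/2}\mathcal Q.$$

Given the algorithm's seed and the earlier observations, $q_i$ is Gaussian with mean $q_{i^-}+a(v_i-v_{i^-})$ and variance $\sigma^2$. By the chain rule, the relative entropy between the two laws of the seed and the observations is
$$\frac{2\epsilon^2}{\sigma^2}\,\mathbb E_+\sum_i(v_i-v_{i^-})^2\le96\Lambda^3\epsilon^{3/2}R_0\le\frac18.$$
The last step uses $\epsilon\le1/(84\Lambda^2R_0^{2/3})$. By Pinsker's inequality, the total variation distance between these laws is at most $1/4$.

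**Conclusion.** Let $\mathcal A=\{\sum_iv_i\le n/2\}$. Since $\epsilon n\ge E/4$, Markov's inequality gives
$$\mathbb P_+(\mathcal A^c)\le\frac{12R_0}{\epsilon n}\le\frac{48R_0}E\le\frac14.$$
Hence $\mathbb P_-(\mathcal A)\ge1/2$ and $\mathbb P_-(\mathcal A\cap\mathcal B)\ge1/3$. Some fixed $Z\in[-1,1]^n$ therefore has $\mathbb P_-(\mathcal A\mid Z)\ge1/3$. For this sequence and $a=-\epsilon$,
$$\mathbb E[R(T)]\ge\frac15\Big(\frac{\epsilon n}6-1\Big)\ge\frac E{120}-\frac15\ge\frac E{150},$$
because $E\ge200$. ∎
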